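# Exact Wasserstein detection boundaries in dimensions two to four under vanishing Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the limiting minimax risk for testing log-concave laws in quadratic Wasserstein distance in dimensions two, three and four. The reference lies strictly inside a two-sided curvature class of smoothness $\alpha\ge2$. The Gaussian noise variance is of smaller order than the level at which deconvolution begins to govern the rate. At squared separation $t\sqrt{2S_n}/n$ the risk tends to $2\Phi(-t/2)$, where $S_n$ is an explicit integral of the reference. For $\alpha=2$ the limit is the same against all log-concave alternatives. A two-sample test attains the bound without knowing the reference or the shared covariance, and in dimensions two and three it does not use $\alpha$. In dimension four, at a Gaussian reference, a test that is exactly minimax at one smoothness is not even rate optimal at any lower smoothness. We also determine the leading cost of adapting over a long smoothness interval.

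## 1 Introduction

Schubr [1] showed that the direct radius for $W_2$ testing in a two-sided curvature class has order

$$a_{n,2}=\frac{(\log\log n)^{1/4}}{\sqrt n},\qquad a_{n,3}=\frac{(\log n)^{1/4}}{\sqrt n},\qquad a_{n,4}=\frac{(\log n)^{3/4}}{\sqrt n}$$

in dimensions two, three and four. These orders persist when the reference, a shared noise covariance and the smoothness are all unknown. The upper and lower constants there are unspecified.

We determine how far these bounds can be improved when the inverse radius of [1] is negligible against the direct one. Section 2 proves a lower bound on the two error probabilities and constructs a test that attains it. An unknown reference and an unknown shared covariance cost nothing even in the constant. Section 3 shows that unknown smoothness does have a cost in dimension four, and that this cost is unbounded as the smoothness interval grows. We do not treat other dimensions or larger noise.

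## 2 The exact testing risk

The constants come from the resolvent of the Langevin generator of the reference $g=e^{-V}$. In the tails its symbol is close to $(|\xi|^2+|\nabla V|^2/4)^{-1}$. The quantity $S_n$ integrates the square of this symbol over the positions and frequencies at which an alternative can hide. The upper bound compares $W_2^2$ with a quadratic form having this symbol, with constant one. The lower bound fills the same region with random signs.

### 2.1 Experiment and separation

Fix $d\in\{2,3,4\}$ and $0<m<M$. For $\alpha\ge2$ and $k=\lfloor\alpha\rfloor$, let $\mathcal F_\alpha$ be the class of [1]. Its members are the densities $e^{-V}$ on $\mathbb R^d$ such that $V\in C^k$, $mI\preceq D^2V\preceq MI$, and $\|D^jV\|_\infty\le M_j$ for $3\le j\le k$. If $\alpha>k$, the $(\alpha-k)$-Hölder seminorm of $D^kV$ must be at most $M_k'$. The positive numbers $M_j,M_j'$ are fixed. A member is *interior* if it meets every bound with positive slack. Put $\mathcal A_\alpha=\mathcal F_\alpha$ for $\alpha>2$, and let $\mathcal A_2$ be the set of all log-concave densities.

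Write $\gamma_\Sigma=N(0,\Sigma)$ and $p_f=f*\gamma_\Sigma$. The two-sample experiment has $n_1$ observations from $p_f$ and $n_2$ from $p_g$, all independent, and we set $n=n_1n_2/(n_1+n_2)$. In goodness of fit, $g$ and $\Sigma$ are known, only the first sample is drawn, and $n=n_1$.

For $g=e^{-V}$ define $S_n(g,\alpha)$ as follows.

| $d$ | $S_n(g,\alpha)$ | Leading term at $g=\gamma_I$ |
|---|---|---|
| 2 | $\frac1\pi\int_{ng\ge1}(1+\lvert\nabla V\rvert^2)^{-1}dx$ | $\log\log n$ |
| 3 | $\frac1{4\pi}\int_{ng\ge1}(1+\lvert\nabla V\rvert^2)^{-1/2}dx$ | $\log n$ |
| 4 | $\frac1{16\pi^2(\alpha+1)}\int_{ng\ge1}\log(ng)\,dx$ | $\frac{(\log n)^3}{24(\alpha+1)}$ |

Put $\sigma_n(g,\alpha)=\sqrt{2S_n(g,\alpha)}/n$. This is of order $a_{n,d}^2$, uniformly over the class. The noise condition is

$$\|\Sigma\|_{\rm op}\le s_n=o\big(B_n\,a_{n,d}^{2/(\alpha+1)}\big),\qquad B_n=\begin{cases}\log n,&d<4,\\ \log\log n,&d=4.\end{cases}\tag{1}$$

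The scale in (1) is the transition variance of [1, Theorem 2.1]. Noise of larger order changes the rate itself.

**Theorem 2.1.** *Fix $\alpha\ge2$ and $0<t_0<t$, and let $n\to\infty$ in either experiment.*

*(i) There are tests with type-I error at most $\Phi(-t_0)+o(1)$ when $f=g$, and type-II error at most $\Phi(t_0-t)+o(1)$ when $W_2^2(f,g)\ge t\sigma_n(g,\alpha)$. The bounds are uniform over $g\in\mathcal F_\alpha$, $f\in\mathcal A_\alpha$ and covariances obeying (1). The two-sample test uses only $m,M,t_0$ and, if $d=4$, $\alpha$.*

*(ii) Let $g$ be interior to $\mathcal F_\alpha$, and let the covariances be arbitrary. Suppose some tests have type-I error at most $\Phi(-t_0)+o(1)$ at $(g,g)$. Then their type-II error is at least $\Phi(t_0-t)-o(1)$ at some pairs $f_1,f_2\in\mathcal F_\alpha$ with $W_2^2(f_1,f_2)\ge t\sigma_n(f_2,\alpha)$. These pairs have $f_i/g\to1$ uniformly and $\sigma_n(f_2,\alpha)\sim\sigma_n(g,\alpha)$. In goodness of fit, $f_2=g$.*

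The risk of a test is the sum of its worst type-I and type-II errors.

**Corollary 2.2.** *Assume (1) and fix $t>0$. The minimax risk tends to $2\Phi(-t/2)$ in both of the following problems:*

- *goodness of fit at an interior $g$, against $\mathcal F_\alpha$ or $\mathcal A_\alpha$, at squared separation $t\sigma_n(g,\alpha)$;*
- *two-sample testing over all of $\mathcal F_\alpha$, at squared separation $t\sigma_n(\gamma_I,\alpha)/m$.*

For the standard Gaussian against all log-concave densities, the unit for $nW_2^2$ is therefore $\sqrt{2\log\log n}$, $\sqrt{2\log n}$ and $(\log n)^{3/2}/6$ in the three dimensions.

Throughout, put

$$a=\log n,\qquad R=\log a,\qquad E=\exp(a^{3/4}).$$

Then $E=n^{o(1)}$, and every positive power of $E$ eventually exceeds $e^{C\sqrt a}$. Let $\widehat u(\xi)=\int e^{-ix\cdot\xi}u$.

We use three consequences of the curvature bounds for $p\in\mathcal F_2$ with mode zero. On a ball of radius $C\sqrt a$, $p$ changes by a factor $1+o(1)$ over distance $O(1/a)$. On that ball it changes by a factor at most $e^{C\sqrt a}$ over bounded distance. Finally, the *shell* $\{E^{-1}\le np\le E^5\}$ lies at $|x|\asymp\sqrt a$ and has volume $O(a^{d/2-1/4})$. It therefore carries a fraction $O(a^{-1/4})$ of $S_n(p,\alpha)$.

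### 2.2 Estimating a common weight

Goodness of fit reduces to two samples by simulating $n_1^2$ draws from $p_g$. So we prove the upper bound for two samples.

Fix an enumerated subset of $\mathcal F_2$ that is dense for locally uniform convergence of potentials. For a member $\rho=e^{-V_\rho}$ put

$$\Omega_j=\{n\rho\ge e^{-ja^{1/4}}\}\quad(-1\le j\le4),\qquad \Omega_*=\{n\rho\ge E\}.$$

Tile space by cubes $Q$ of side $1/a$. Say that a law $P$ *$c$-fits* $\rho$ if $|P(Q)/\rho(Q)-1|\le c/a$ for every cube meeting $\Omega_{-1}$. Let $\widehat P_i$ be the empirical law of the first $\lceil n_i/a\rceil$ observations of group $i$. Select the first $\rho$ that $\widehat P_2$ 1-fits. Reject if there is none, or if $\widehat P_1$ does not 3-fit it.

Put $\epsilon=e^{a^{1/4}/2}/n$. For either observed law $p$, Chebyshev's inequality gives

$$\mathbb P\big\{|\widehat P(Q)-p(Q)|>a^{-2}(p(Q)+\epsilon)\big\}\le\frac{a^5p(Q)}{n(p(Q)+\epsilon)^2}.$$

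For $p_g$ the sum over all cubes is $o(1)$, because $O(a^{3d/2})$ cubes carry all but $n^{-2}$ of its mass. For $p_f$, condition on $\rho$ and sum over the $O(a^{3d/2})$ cubes meeting $\Omega_{-1}$. This sum is also $o(1)$. Work outside these exceptional events. The cubes meeting $\Omega_{-1}$ have $\rho(Q)\gg\epsilon$. Hence, if the pilot does not reject, both $p_f$ and $p_g$ 4-fit $\rho$.

Let $Q^\pm$ be concentric with $Q$, with side $1/a\pm2a^{-3}$. The noise variance is polynomially small, so

$$f(Q^-)-n^{-2}\le p_f(Q)\le f(Q^+)+n^{-2},\tag{2}$$

and likewise for $g$. Also $\rho(Q^\pm)=(1+O(a^{-2}))\rho(Q)$ on the relevant cubes. Thus $\widehat P_2$ 1-fits every $\rho$ close enough to $g$. Since $p_g$ 2-fits the selected $\rho$, the pilot does not reject under the null.

From now on we condition on a pilot that avoids the exceptional events and does not reject. Place the mode of $\rho$ at zero. All estimates are uniform over such pilots.

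**Lemma 2.3.** *Let $p$ be any of $f,g,p_f,p_g,\rho$. Then*

$$p\le(1+o(1))\rho\ \text{ on }\Omega_4,\qquad \sup p\le C,\qquad \int_{\Omega_1^c}(1+|x|^2)p=o(1/n).$$

*The function $\log(p/\rho)$ and its gradient are $o(1)$ within distance one of $\Omega_*$. For $p=g$ this holds on all of $\Omega_4$. Finally, $S_n(\rho,\alpha)\sim S_n(g,\alpha)$.*

*Proof.* Each $p$ is log-concave. Put $U=\log(p/\rho)$ and $\delta=a^{-1/4}$. By the fit and (2), every point of $\Omega_{-1}$ is within $C/a$ of a point where $U\ge-C/a$, and of a point where $U\le C/a$.

Suppose $B(x_0,2\delta)\subset\Omega_{-1}$. The function $v=U-M|x-x_0|^2/2$ is concave. Each point of $B(x_0,\delta)$ lies in the convex hull of nearby points of the first kind, so $v\ge-C\delta^2$ on this ball. Take a point of the second kind within $C/a$ of $x_0$. The lower bound forces a supergradient of $v$ at that point to have norm $O(\delta)$. Therefore

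$$U(x_0)\ge-C\delta^2,\qquad U(x)\le C\delta^2+C\delta|x-x_0|+M|x-x_0|^2/2\quad(x\in\mathbb R^d).$$

In particular $|v|\le C\delta^2$ on $B(x_0,\delta)$, so the supergradients at $x_0$ are $O(\delta)$ as well.

Every point within distance one of $\Omega_*$ can serve as $x_0$. Every point of $\Omega_4$ is within $C\delta$ of such a point, because the radial derivative of $V_\rho$ on the shell is of order $\sqrt a$. This proves the pointwise claims on $\Omega_4$ and near $\Omega_*$. For $p=g$, use also that $D^2U$ is bounded.

Now $p(0)\asymp1$, while $p(x)\le2e^{-a^{1/4}}/n$ on $\partial\Omega_1$. For such $x$ and $r\ge1$, log-concavity gives $p(rx)\le p(x)e^{-(r-1)}$. This yields the global bound and, by polar integration, the tail bound.

On $\Omega_*$ the integrands of the two quantities $S_n$ have ratio $1+o(1)$. Outside $\Omega_*$ both $g$ and $\rho$ are at most $2E/n$, by the same ray argument. The remaining contributions come from shells and are negligible. ∎

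Write $S=S_n(\rho,\alpha)$ and $\sigma=\sqrt{2S}/n$, so that $n\sigma\to\infty$.

### 2.3 A transport comparison with constant one

Choose $C^1$ cutoffs with values in $[0,1]$ and gradients $O(1+|x|)$. The cutoff $\theta$ equals one on $\Omega_1$ and vanishes off $\Omega_2$. The cutoff $\theta_1$ equals one on $\{|x|\ge R+1,\ n\rho\ge2E^4\}$ and vanishes off $\{|x|\ge R,\ n\rho\ge E^4\}$. Put $\theta_2=\theta-\theta_1$, which is supported on a central ball and on the shell.

Fix a real $\chi\in C_c^\infty(B(0,1))$ with $\int\chi^2=1$, and let $\chi_z=\chi(\cdot-z)$. Set $\alpha_0=2$ if $d<4$ and $\alpha_0=\alpha$ if $d=4$. Define

$$b(z)^2=\frac{1+|\nabla V_\rho(z)|^2}4,\qquad\lambda(z,\xi)=\frac1{|\xi|^2+b(z)^2},\qquad T(z)=E\,(1\vee n\rho(z))^{1/(2\alpha_0+2)},$$

$$\|\psi\|_*^2=(2\pi)^{-d}\iint\lambda(z,\xi)\,|\widehat{\chi_z\psi}(\xi)|^2\,d\xi\,dz.$$

Let $\langle\psi,A\psi\rangle$ be the same integral restricted to $|\xi|\le T(z)$. Then $0\preceq A\preceq4I$ on $L^2(dx)$.

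One further form controls the noise. Fix an even probability density $K\in C_c^\infty(B(0,1))$ and put $K_h=h^{-d}K(\cdot/h)$. Let $h_*=a_{n,d}^{1/(\alpha+1)}$. If $d<4$, let $h$ range over the powers of two in $[1/n,1/E]$, with $\kappa_h=h^{-1/4}$. If $d=4$, let it range over those in $[h_*/a,h_*]$, with $\kappa_h=a^{1/4}$. Set

$$\langle\psi,A_0\psi\rangle=\sum_h\kappa_hh^4\int_{\Omega_3}\frac{|\nabla K_h*(\sqrt\rho\,\psi)|^2}\rho,\qquad A_1=\theta_1A\theta_1,\qquad A_2=\theta_2A\theta_2+A_0.$$

Finally put $q=f-g$, $\tilde q=p_f-p_g$, $\tilde\psi=\mathbf 1_{\Omega_4}\tilde q/\sqrt\rho$ and $\mu_i=\langle\tilde\psi,A_i\tilde\psi\rangle$.

**Proposition 2.4.** $W_2(f,g)\le(1+o(1))\sqrt{\mu_1}+C\sqrt{\mu_2}+o(\sqrt\sigma)$.

The proof has four steps. They use the seminorm

$$\|u\|_{-1}=\sup\Big\{\int\varphi u:\ \int\varphi\rho=0,\ \int|\nabla\varphi|^2\rho\le1\Big\},$$

where $\varphi$ is smooth and constant outside a compact set. Put $N=\|\theta q\|_{-1}+\sqrt\sigma$, which is finite.

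#### 2.3.1 Linearization

For $p\in\{g,\ g+\theta_1q,\ f\}$ let $c_p=\int\theta(p-\rho)$ and

$$\bar p=\rho+(1-1/n)\big(\theta(p-\rho)-c_p\rho\big).$$

By Lemma 2.3, $c_f$ and $c_g$ are $o(1/n)$. All three functions $\bar p$ are probability densities, and the first two are at least $(1-o(1))\rho$. Up to the factor $1-1/n$ and multiples of $\rho$, their successive differences are $\theta_1q$ and $\theta_2q$.

The dynamic formula [3, 12] bounds $W_2(p_0,p_1)$ by $\int_0^1\|p_1-p_0\|_{\dot H^{-1}(p_r)}dr$, where $p_r=(1-r)p_0+rp_1$. On the first segment $p_r\ge(1-o(1))\rho$, and on the second $p_r\ge(1-r)\rho/2$. For $p=f,g$ we also have $W_2^2(p,\bar p)\le2\int|x|^2|p-\bar p|=O(1/n)$, by [15, Theorem 6.15]. Hence

$$W_2(f,g)\le(1+o(1))\|\theta_1q\|_{-1}+3\|\theta_2q\|_{-1}+o(\sqrt\sigma).\tag{3}$$

#### 2.3.2 Localizing the resolvent

We claim that

$$\|\theta_1q\|_{-1}\le(1+C/R)\,\|\theta_1q/\sqrt\rho\|_*,\qquad\|\theta_2q\|_{-1}\le C\,\|\theta_2q/\sqrt\rho\|_*.\tag{4}$$

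For compactly supported $w$, integration by parts gives

$$\int|\nabla w|^2\rho=\int|\nabla(w\sqrt\rho)|^2+\int\big(\tfrac14|\nabla V_\rho|^2-\tfrac12\Delta V_\rho\big)w^2\rho.\tag{5}$$

Let $\varphi$ be admissible in the definition of $\|\cdot\|_{-1}$. Then $\int(1+|x|^2)\varphi^2\rho\le C$, by [1, (3)]. Insert $\int\chi_z^2\,dz=1$, and apply Plancherel and Cauchy–Schwarz. This gives

$$\int\varphi\,\theta_iq\le\|\theta_iq/\sqrt\rho\|_*\Big(\int_{Z_i}\mathcal E_z\,dz\Big)^{1/2},\qquad \mathcal E_z=\int|\nabla(\chi_z\varphi\sqrt\rho)|^2+b(z)^2\int\chi_z^2\varphi^2\rho,$$

where $Z_1=\{|z|\ge R-1\}$ and $Z_2=\mathbb R^d$. By (5) and the Hessian bound,

$$\mathcal E_z\le\int|\nabla(\chi_z\varphi)|^2\rho+C\int(1+|x|)\chi_z^2\varphi^2\rho.$$

Expanding the gradient shows that the integral over $Z_2$ is bounded. The integral over $Z_1$ is at most

$$1+C\Big(\int_{|x|\ge R-2}\varphi^2\rho\Big)^{1/2}+C\int_{|x|\ge R-2}(1+|x|)\varphi^2\rho\le1+C/R.$$

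This proves (4).

#### 2.3.3 Discarding high frequencies

For measurable $F\subset\Omega_*$ and $h\le1/a$, we show that

$$\|q/\sqrt\rho\|_{L^2(F)}\le CN/h+Ch^\alpha\big\|(1+|x|)^{\alpha+1}\sqrt\rho\big\|_{L^2(F)}.\tag{6}$$

First let $\alpha=2$, so that $f$ is only log-concave, and fix $x\in\Omega_*$. In the sense of distributions, $D^2f\preceq f|\nabla\log f|^2I$ and $D^2g\succeq-MgI$. By Lemma 2.3, the function $v(y)=q(x+y)-C(1+|x|)^2\rho(x)|y|^2$ is concave on $|y|\le2h$. For $|y|\le h$ it follows that

$$\tfrac12\big(v(y)+v(-y)\big)\le v(0)\le2v(y)-v(2y).$$

Averaging against $K_h$ gives

$$|q(x)|\le2|K_h*q(x)|+|K_{2h}*q(x)|+Ch^\alpha(1+|x|)^{\alpha+1}\rho(x).$$

For $\alpha>2$ the same bound holds with a smooth even kernel of order greater than $\alpha$ in place of $K$. This is Taylor's formula: near $x$ the top $C^\alpha$ seminorms of $f$ and $g$ are at most $C(1+|x|)^{\alpha+1}\rho(x)$.

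Now let $w$ be supported in $F$ with $\|w\|_2=1$. The function $\varphi=K_h*(w/\sqrt\rho)$ is supported in $\Omega_1$. It satisfies $\|\nabla\varphi\|_{L^2(\rho)}\le C/h$ and $|\int\varphi\rho|\le C$. Since $\int\theta q=o(1/n)$, we get $|\int\varphi q|\le CN/h$. The same holds at bandwidth $2h$, and duality proves (6).

Off $\Omega_*$ we use only $|q|\le3\rho$, which gives

$$\int_{\Omega_4\setminus\Omega_*}q^2/\rho\le Ca^2E/n.\tag{7}$$

Apply (6) on $F=\Omega_*\cap B(z,1)$ with $h=\sqrt E/T(z)$. This bandwidth satisfies $h^{2\alpha+2}\rho(z)\le1/n$. For $\psi=\theta_iq/\sqrt\rho$, only $|z|\le C\sqrt a$ contributes, and so

$$\|\psi\|_*^2-\langle\psi,A\psi\rangle\le\int\frac{\|\chi_z\psi\|_2^2}{T(z)^2}\,dz\le\frac{e^{C\sqrt a}}E\Big(N^2+\frac1n\Big)=o(N^2).\tag{8}$$

#### 2.3.4 Removing the noise

By (1), some bandwidth $h$ used in $A_0$ satisfies $h=o(h_*)$ and $s_n/h^2=o(B_n)$. For large $n$ it has $e^{2s_n/h^2}\le\kappa_h$. Let $\zeta$ be a smooth even cutoff, equal to one near zero and supported in the unit ball. On that ball $\widehat K\ge\cos1$. Define a vector kernel and a matrix kernel by

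$$\widehat\nu_1=-\frac{i\xi}{|\xi|^2}\big(1-\zeta(h\xi)\big)\big(e^{-\xi^T\Sigma\xi/2}-1\big),\qquad\widehat\nu_2=\frac\Sigma2\,\frac{\zeta(h\xi)}{\widehat K(h\xi)}\int_0^1e^{r\xi^T\Sigma\xi/2}dr.$$

Multiplying the symbols shows that

$$\tilde q-q=\operatorname{div}J,\qquad J=\nu_1*q+\nu_2*\nabla K_h*\tilde q.$$

The inverse transform of $\xi|\xi|^{-2}(1-\zeta)$ has finite absolute moments of all orders [1, Section 2.2]. Hence $\|\nu_1\|_1\le Ch$. The rescaled symbol $\widehat\nu_2(\cdot/h)$ has compact support, and each of its derivatives is $O(h^2e^{s_n/h^2})$. Hence $\|\nu_2\|_1\le Ch^2\sqrt{\kappa_h}$. Both kernels have mass at most $n^{-3}$ outside $B(0,1/a)$, since $h$ and $s_n$ are polynomially small.

By (6) at bandwidth $h_*$ and by (7), $\|q/\sqrt\rho\|_{L^2(\Omega_3)}\le CN/h_*$. Use Young's inequality for shifts shorter than $1/a$, and boundedness of $q$ for longer ones. We obtain

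$$\|J/\sqrt\rho\|_{L^2(\Omega_2)}\le C(h/h_*)N+C\langle\tilde\psi,A_0\tilde\psi\rangle^{1/2}+1/n\le o(N)+C\sqrt{\mu_2}.$$

For $w=\chi_z\theta_i/\sqrt\rho$, write $w\operatorname{div}J=\operatorname{div}(wJ)-J\cdot\nabla w$. Here $|\nabla w|\le Cb(z)/\sqrt\rho$, and $\lambda\le\min(|\xi|^{-2},b(z)^{-2})$. Consequently

$$\|\theta_i(\tilde q-q)/\sqrt\rho\|_*\le C\|J/\sqrt\rho\|_{L^2(\Omega_2)}\le o(N)+C\sqrt{\mu_2}.\tag{9}$$

Combining (4), (8) and (9) gives

$$\|\theta_1q\|_{-1}\le(1+o(1))\sqrt{\mu_1}+C\sqrt{\mu_2}+o(N),\qquad\|\theta_2q\|_{-1}\le C\sqrt{\mu_2}+o(N).$$

Adding them yields $N\le C(\sqrt{\mu_1}+\sqrt{\mu_2}+\sqrt\sigma)$. Substitution in (3) proves Proposition 2.4. ∎

### 2.4 The quadratic test

Let $H$ be a bounded real symmetric kernel supported on $F\times F$, with $F$ compact. Pool two independent samples, of sizes $n_1,n_2$ and densities $p_1,p_2$, and put

$$U_H=\sum_{i\ne j}w_{ij}\,\frac{H(Y_i,Y_j)}{\sqrt{\rho(Y_i)\rho(Y_j)}}.$$

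Here $w_{ij}=1/(n_l(n_l-1))$ within group $l$, and $w_{ij}=-1/(n_1n_2)$ across groups. Let $\psi=\mathbf 1_F(p_1-p_2)/\sqrt\rho$.

**Lemma 2.5.** *Suppose $p_1,p_2\le2\rho$ on $F$. Then $U_H=\langle\psi,H\psi\rangle+U'+U''$, where $U',U''$ are centered and*

$$\operatorname{Var}U'\le C\|H\psi\|_2^2/n,\qquad\operatorname{Var}U''\le C\|H\|_{\rm HS}^2/n^2.$$

*Suppose also that $p_l/\rho\to1$ uniformly on $F$, that $\|H\|_{\rm op}\le C$, that $\|H\|_{\rm HS}\to\infty$, and that*

$$\int H(x,y)^2dy\le Cn\rho(x),\qquad H(x,y)^2\le Cn^2\rho(x)\rho(y).\tag{10}$$

*Then $nU''/(\sqrt2\|H\|_{\rm HS})\Rightarrow N(0,1)$.*

*Proof.* Use the Hoeffding decomposition. The linear part $U'$ is twice the difference of the centered sample means of $H\psi/\sqrt\rho$. The degenerate part is $U''=\sum_{i<j}X_{ij}$, where $X_{ij}=2w_{ij}k_{ij}(Y_i,Y_j)$ and $k_{ij}$ is the doubly centered kernel.

As an operator, $k_{ij}$ is $H$ multiplied on each side by some $\sqrt{p_l/\rho}$ and by a projection of corank one. This gives the variance bounds. Under the further assumptions it also gives $\mathbb Ek_{ij}^2\sim\|H\|_{\rm HS}^2$. Since $4\sum_{i<j}w_{ij}^2\sim2/n^2$, we then have $\operatorname{Var}U''\sim2\|H\|_{\rm HS}^2/n^2$.

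By de Jong [5, Proposition 3.2], a degenerate sum of this form is asymptotically normal provided that

$$\sum\mathbb EX_{ij}^4,\qquad\sum\mathbb EX_{ij}^2X_{ik}^2,\qquad\sum\mathbb EX_{ij}X_{jk}X_{kl}X_{li},$$

summed over distinct indices, are all $o((\operatorname{Var}U'')^2)$. Let $w_i$ be the reciprocal size of the group containing $i$. Then $|w_{ij}|\le2w_iw_j$, $\sum w_i^2=1/n$ and $\sum w_i^4\le n^{-3}$. By (10), $|k_{ij}|\le Cn$ and $\mathbb E(k_{ij}^2\mid Y_i)\le Cn$. The expectation of a four-cycle of kernels is the trace of a product of four operators, so it is $O(\|H\|_{\rm op}^2\|H\|_{\rm HS}^2)$. Each of the three sums is therefore $O(\|H\|_{\rm HS}^2/n^4)$. ∎

We now bound the two operators. Let $G_z$ be the inverse transform of $\lambda(z,\cdot)\mathbf 1_{|\xi|\le T(z)}$. Then $A(x,y)=\int\chi_z(x)\chi_z(y)G_z(x-y)\,dz$. This kernel vanishes for $|x-y|>2$, and

$$\int A(x,y)^2dy\le\int\chi_z(x)^2\|G_z\|_2^2\,dz,\qquad|A(x,y)|\le C\sup_{|z-x|\le1}T(z)^2.$$

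The first bound is Cauchy–Schwarz in $z$. As $T/b\to\infty$, radial integration gives

$$(2\pi)^{-d}\int_{|\xi|\le T}\frac{d\xi}{(|\xi|^2+b^2)^2}\sim\begin{cases}1/(4\pi b^2),&d=2,\\1/(8\pi b),&d=3,\\ \log(T/b)/(8\pi^2),&d=4.\end{cases}\tag{11}$$

For $d<4$ these are the integrands of $S$. For $d=4$, the factor $E/b$ inside the logarithm changes the integral over $z$ by $O(a^{11/4})=o(S)$. Thus

$$\|A_1\|_{\rm HS}^2\le(1+o(1))S.$$

The operator $A_1$ satisfies (10). Its squared row norms are $O(a)$, its entries are at most $e^{C\sqrt a}E^2(n\rho(x))^{1/3}$, and $n\rho\ge E^4$ on its support.

In $\|\theta_2A\theta_2\|_{\rm HS}^2$, the central ball contributes $O(\log R)$, $O(R^2)$ and $O(R^4a)$ in the three dimensions. The shell contributes $O(a^{-1/4}S)$.

The term of $A_0$ with bandwidth $h$ has kernel bounded by $C\kappa_hh^{2-d}\mathbf 1_{|x-y|\le2h}$ on $\Omega_4\times\Omega_4$. Its operator norm is $O(\kappa_hh^2)$, and its Hilbert–Schmidt norm is $O(\kappa_hh^{2-d/2}a^{d/4})$. The Hilbert–Schmidt norms sum to $o(1)$ if $d<4$, and to $O(a^{5/4}\log a)$ if $d=4$. Altogether

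$$\|A_2\|_{\rm op}\le C,\qquad\|A_2\|_{\rm HS}^2\le CS\,(\log R)/R.$$

*Proof of Theorem 2.1(i).* The observations outside the pilot have harmonic size $(1+o(1))n$. Using them, reject when

$$U_{A_1}>t_0\sigma\qquad\text{or}\qquad U_{A_2}>R^{-1/4}\sigma.$$

It suffices to argue along subsequences of parameters and pilots on which $\|A_1\|_{\rm HS}^2/S\to v\le1$ and $\mu_2/\sigma$ converges in $[0,\infty]$. By Lemmas 2.3 and 2.5, the degenerate part of $U_{A_1}/\sigma$ tends in law to $N(0,v)$. If $v=0$, this follows from the variance bound.

Under the null, $\tilde\psi=0$. The first rule then has limiting probability at most $\Phi(-t_0)$. The second has probability $o(1)$, by Chebyshev's inequality.

Under the alternative, the linear parts have variance $O(\mu_i/n)$, because $0\preceq A_i\preceq CI$. If $\mu_2/\sigma$ has a positive limit, then $U_{A_2}/\mu_2\to1$ in probability and the second rule rejects. Otherwise Proposition 2.4 gives $\mu_1\ge(t-o(1))\sigma$, and the linear part of $U_{A_1}$ is $o_{\mathbb P}(\mu_1)$. The first rule then fails with limiting probability at most $\Phi(t_0-t)$. ∎

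### 2.5 Lower bounds from mixtures

A test on noisy data is a randomized test on clean data, so we may take $\Sigma=0$. Let $g$ be interior to $\mathcal F_\alpha$, with mode zero. In this subsection $b$, $\lambda$ and $U_H$ are formed with $\rho=g$.

Put $\pi_l=n/n_l$ for two samples, and $(\pi_1,\pi_2)=(1,0)$ for goodness of fit. In the latter case, append an ancillary sample of size $n^2$ from $g$. In both cases $\pi_1+\pi_2=1$ and $n_1\pi_1^2+n_2\pi_2^2=n$.

#### 2.5.1 Frequency bands

Put $\eta=R^{-1/2}$ and tile space by cubes $Q$ of side $1+\eta$, with centers $z_Q$. Keep the cubes contained in $\{|x|\ge R,\ ng\ge E^4\}$. For each one choose a smooth window $\chi_Q$, supported in $Q$, with

$$\sum_{j\in\mathbb Z^d}\chi_Q(x+j)^2=1,\qquad|D^l\chi_Q|\le C_l\eta^{-l}.$$

A tensor product of the usual sine–cosine transitions has these properties.

Take one $\xi$ from each pair $\pm\xi$ in $2\pi\mathbb Z^d\setminus\{0\}$. By periodization, the functions $\sqrt2\chi_Q\cos(\xi\cdot x)$ and $\sqrt2\chi_Q\sin(\xi\cdot x)$ are orthonormal. Denote them by $e_i$, and put $\lambda_i=\lambda(z_Q,\xi)$.

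Let $T_{\alpha,Q}=(ng(z_Q)/E)^{1/(2\alpha+2)}$ and $T_{\infty,Q}=1$. For $\alpha<\beta\le\infty$, the *band* $(\alpha,\beta)$ consists of the indices with $T_{\beta,Q}<|\xi|\le T_{\alpha,Q}$. When $d<4$ we use only $\beta=\infty$.

On $|z|\ge R$, a bounded change of $(z,\xi)$ multiplies $\lambda$ by $1+O(1/R)$. So sums over a band are asymptotic to the corresponding integrals. By (11), and since the central ball and the shell are negligible,

$$\Lambda:=\sum_{\rm band}\lambda_i^2\sim\kappa\,S_n(g,\alpha),\qquad\kappa=1-\frac{\alpha+1}{\beta+1}.\tag{12}$$

Set $H=\sum_{\rm band}\lambda_i\,e_i\otimes e_i$ and $Z=nU_H/\sqrt{2\Lambda}$. Write $\ell_\tau(z)=e^{\tau z-\tau^2/2}$, and let $\mathbb P_0$ be the law under $(g,g)$.

**Proposition 2.6.** *For each band and each $\tau>0$ there is a prior on pairs $f_1,f_2\in\mathcal F_\alpha$ with*

$$W_2^2(f_1,f_2)\ge\tau\sqrt\kappa\,\sigma_n(f_2,\alpha)$$

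*and with the other properties listed in Theorem 2.1(ii). Its likelihood ratio $L$ is bounded in $L^2(\mathbb P_0)$, and $L-\ell_\tau(Z)\to0$ in $\mathbb P_0$-probability. For finitely many disjoint bands, the statistics $Z$ converge under $\mathbb P_0$ to independent standard normal variables.*

#### 2.5.2 Class membership and separation

For independent uniform signs $\omega_i$, define

$$v_i^2=\frac{\tau\lambda_i}n\sqrt{\frac2\Lambda},\qquad u=\sum\frac{\omega_iv_ie_i}{\sqrt g}-c,\qquad\varphi=\sum\frac{\omega_i\lambda_iv_ie_i}{\sqrt g}.$$

Here $c_i=\int e_i\sqrt g$ and $c=\sum\omega_iv_ic_i$, so that $\int ug=0$. The alternatives are

$$f_1=g(1+\pi_1u),\qquad f_2=g(1-\pi_2u).$$

Put $c'=\sum\omega_i\lambda_iv_ic_i$. We have $\sum c_i^2\le1$ and $n\max v_i^2\to0$. Hence $|c|,|c'|\le n^{-1/2}$ with probability $1-o(1)$.

On a cube $Q$ write $\sum\omega_iv_ie_i=\chi_QP$ and $\varphi\sqrt g=\chi_QP'$. The trigonometric polynomials $P,P'$ have frequencies at most $T=T_{\alpha,Q}$. Their squared coefficients sum to $O(T^2/n)$. By Bernstein's inequality, their sup norms are at most twice their maxima on a net of $O(T^d)$ points. Hoeffding's inequality then shows that, with probability $1-o(1)$, all these sup norms are at most $CT\sqrt{a/n}$. This is the Salem–Zygmund argument.

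Condition the prior on these events. A second use of Bernstein's inequality gives

$$\|P\|_{C^\alpha}+\|P'\|_{C^\alpha}\le CT^{\alpha+1}\sqrt{a/n}=C\sqrt{a\,g(z_Q)/E}.$$

Also $\|\chi_Q/\sqrt g\|_{C^\alpha}\le e^{C\sqrt a}g(z_Q)^{-1/2}$, and there are $O(a^2)$ cubes. Therefore

$$\|u\|_{C^\alpha}+\|\varphi\|_{C^\alpha}=o(1).$$

The slack of $g$ places $f_1$ and $f_2$ in $\mathcal F_\alpha$. The same bound gives $\sigma_n(f_2,\alpha)\sim\sigma_n(g,\alpha)$.

Put $\mathcal E=\sum\lambda_iv_i^2=\tau\sqrt{2\Lambda}/n$. Orthonormality gives $\int\varphi(f_1-f_2)=\mathcal E-cc'\sim\mathcal E$.

Next apply (5) to $\varphi$. On $Q$ the potential in (5) is $(1+o(1))b(z_Q)^2$, and $|\nabla\chi_Q|\le C/\eta=o(b(z_Q))$. With norms taken on the unit torus, this yields

$$\int|\nabla\varphi|^2g\le(1+o(1))\sum_Q\big(\|\nabla P'\|_2^2+b(z_Q)^2\|P'\|_2^2\big)=(1+o(1))\mathcal E.$$

Taylor expansion along an optimal coupling gives

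$$\int\varphi(f_1-f_2)\le\|\nabla\varphi\|_{L^2(f_2)}W_2(f_1,f_2)+\tfrac12\|D^2\varphi\|_\infty W_2^2(f_1,f_2).$$

Since the Hessian is $o(1)$, it follows that $W_2^2(f_1,f_2)\ge(1-o(1))\mathcal E$. The errors are locally uniform in $\tau$. Replacing $\tau$ by a sequence that decreases slowly to $\tau$, and using (12), gives the stated separation.

#### 2.5.3 The likelihood ratio

For two sign vectors, $\int u_\omega u_{\omega'}g=\omega^TG\omega'$, where $G_{ij}=v_iv_j(\delta_{ij}-c_ic_j)$. We have $0\preceq G\preceq\operatorname{diag}(v_i^2)$. Thus $n\|G\|_{\rm op}\to0$ and $n^2\|G\|_{\rm HS}^2\le2\tau^2+o(1)$.

The overlap of the two sample likelihoods is

$$\prod_{l=1}^2(1+\pi_l^2\,\omega^TG\omega')^{n_l}\le\exp(n\,\omega^TG\omega').$$

Conditioning the prior increases its average by a factor of at most $1+o(1)$. Because $\cosh y\le e^{y^2/2}$, replacing each sign vector in turn by a standard Gaussian vector can only increase the expected exponential. Hence

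$$\mathbb E_0L^2\le(1+o(1))\det(I-n^2G^2)^{-1/2}\le e^{\tau^2}+o(1).\tag{13}$$

Lemma 2.5 applies to $H$. Indeed $\|H\|_{\rm HS}^2=\Lambda$, the squared row norms are $O(a)$, and the entries on $Q\times Q$ are $O(T_{\alpha,Q}^2)$. These bounds give (10), since $ng\ge E^4$. So $Z\Rightarrow N(0,1)$ under $\mathbb P_0$.

Kernels of disjoint bands are orthogonal in Hilbert–Schmidt norm and have comparable norms. Applying the lemma to their linear combinations gives the joint convergence.

Under a member of the prior, $\psi=u\sqrt g$ has coefficients $\omega_iv_i-cc_i$. Hence $\langle\psi,H\psi\rangle\sim\mathcal E$, uniformly in the signs. So $Z\Rightarrow N(\tau,1)$ under the mixture.

Let $X$ be standard normal and let $y>0$. Expanding the square, and using (13) and the two limit laws, gives

$$\limsup_n\mathbb E_0\big(L-\ell_\tau(Z)\wedge y\big)^2\le\mathbb E\big(\ell_\tau(X)-\ell_\tau(X)\wedge y\big)^2.$$

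The right side tends to zero as $y\to\infty$. This proves Proposition 2.6. ∎

*Proof of Theorem 2.1(ii) and Corollary 2.2.* Take the band $(\alpha,\infty)$ and $\tau=t$. For a test $\phi$ of the stated level and $y=\ell_t(t_0)$, uniform integrability gives

$$\mathbb E_0L\phi\le\mathbb E_0(L-y)_++y\,\mathbb E_0\phi\le\Phi(t-t_0)+o(1).$$

This is part (ii). Similarly, every test has risk at least $\mathbb E_0\min(1,L)\to2\Phi(-t/2)$. Part (i) with $t_0=t/2$ attains this value.

It remains to maximize over the reference. For $g\in\mathcal F_\alpha$ with mode zero, $|\nabla V|\ge m|x|$ and $\log(ng)\le a+C-m|x|^2/2$. Therefore $\sigma_n(g,\alpha)\le(1+o(1))\sigma_n(\gamma_I,\alpha)/m$, uniformly. The isotropic Gaussian of precision $m'\in(m,M)$ is interior and has $\sigma_n\sim\sigma_n(\gamma_I,\alpha)/m'$. Let $m'$ decrease to $m$. ∎

### 2.6 Relation to sharp testing and random matching

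The closest work is [1], which supplies the rates, the Gram-matrix bound for sign mixtures and the Taylor bound for separation. It also introduces two ideas used in our test: controlling the edge of the sample from points further inside, and isolating the noise correction as a statistic of small variance. Its transport comparisons hold up to constants, and its alternatives lie in $\mathcal F_\alpha$. Lee, Kim and Park [10] identify the critical logarithm for $W_1$ testing on a cube, again up to constants.

Gaussian risk profiles for $L^2$ testing over ellipsoids are due to Ermakov [6]; see also [8]. There the constant depends on the size of the ellipsoid. Here the derivative bounds drop out, because $S_n$ accumulates over a diverging range of scales.

Linearization of $W_2$ yields exact constants in random matching [2]. Caglioti and Pieroni [4] obtain the integral $\int\log_+(ng)$ for the mean cost of planar Gaussian matching. Feng and Mordant [7] find the null fluctuations of the empirical cost on the torus for $d=2,3,4$, using de Jong's theorem when $d=4$. These results concern the empirical cost, not the optimal testing error.

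Section 2.3.2 is a continuous form of IMS localization [13]. The idea of identifying a likelihood ratio through a statistic that saturates its second moment is that of Moitra and Wein [11].

## 3 The cost of adaptation in dimension four

In dimensions two and three, the test of Section 2 is exactly minimax for every $\alpha$ at which (1) holds. In dimension four, [1, Theorem 9.1] gives adaptation over a bounded smoothness interval up to a constant factor. We show that this factor must exceed one and must grow with the interval. The reason is that different smoothness levels give access to asymptotically independent frequency bands of comparable size.

### 3.1 Statement of the adaptation theorem

Let $d=4$. Let $g$ be an isotropic Gaussian of precision in $(m,M)$, so that it is interior to every class. For a goodness-of-fit test put

$$\mathfrak R_n(\phi;\alpha,t)=\mathbb E_g\phi+\sup\{\mathbb E_f(1-\phi):f\in\mathcal F_\alpha,\ W_2^2(f,g)\ge t\sigma_n(g,\alpha)\}.$$

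For $0<\varepsilon<1$ let $t_\varepsilon=2\Phi^{-1}(1-\varepsilon/2)$. By Corollary 2.2, this is the value of $t$ needed for limiting risk $\varepsilon$ when $\alpha$ is known.

**Theorem 3.1.** *Let $2\le\alpha_-<\alpha_+<\infty$, and assume (1) with $\alpha=\alpha_-$.*

*(a) Suppose $\mathfrak R_n(\phi_n;\alpha_+,t)\to2\Phi(-t/2)$ for some $t>0$. Then*

$$\liminf_n\mathfrak R_n(\phi_n;\alpha_-,t')\ge1\qquad\text{for every }t'>0.$$

*(b) Let $t^*$ be the infimum of those $t$ for which some tests satisfy $\limsup_n\sup_{\alpha\in[\alpha_-,\alpha_+]}\mathfrak R_n(\phi_n;\alpha,t)\le\varepsilon$. Then $t^*>t_\varepsilon$. For fixed $\varepsilon$,*

$$t^*\sim\sqrt{2\log\log\Gamma}\qquad\text{as }\ \Gamma=\frac{\alpha_++1}{\alpha_-+1}\to\infty.$$

By part (a), an exactly minimax test has trivial worst-case power on each rougher class, at every constant multiple of the optimal radius. By part (b), uniform adaptation multiplies the known-smoothness radius by $(1+o(1))(2\log\log\Gamma)^{1/4}/\sqrt{t_\varepsilon}$.

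### 3.2 Mixtures over two smoothness levels

For the lower bounds we again regard the tests as randomized tests on clean data. Apply Proposition 2.6 to the band $(\alpha_+,\infty)$ with $\tau=t$, and to the band $(\alpha_-,\alpha_+)$ with $\tau'=t'/\sqrt{1-1/\Gamma}$. Call the results $L_1,Z_1$ and $L_2,Z_2$.

For any test $\phi$,

$$\mathbb E_0\phi+\mathbb E_0L_1(1-\phi)-\mathbb E_0\min(1,L_1)=\mathbb E_0\,|L_1-1|\,\big|\phi-\mathbf 1_{L_1>1}\big|.$$

Under the hypothesis of (a), the left side tends to zero for $\phi=\phi_n$. The limit law of $L_1$ has no atom at one. Hence $\phi_n-\mathbf 1_{Z_1>t/2}\to0$ in $\mathbb P_0$-probability.

The statistics $Z_1,Z_2$ are asymptotically independent, and $L_2$ is bounded in $L^2$. So $\mathbb E_0L_2\phi_n$ and $\mathbb E_0\phi_n$ both tend to $\Phi(-t/2)$. The sum of the errors against the second prior therefore tends to one. This proves (a).

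Now take $t'=t$ and mix the two priors with weights $1-w$ and $w$. Let $X_j$ denote independent standard normal variables. The limiting adaptive risk is at least

$$r(t,w)=\mathbb E\min\{1,\ (1-w)\ell_t(X_1)+w\,\ell_{\tau'}(X_2)\}.$$

We have $r(t,0)=2\Phi(-t/2)$. By dominated convergence, the right derivative in $w$ at zero is $\Phi(t/2)-\Phi(-t/2)>0$. Thus $r(t_\varepsilon,w)>\varepsilon$ for some $w$. Continuity in $t$ gives $t^*>t_\varepsilon$.

### 3.3 A long smoothness interval

Fix $y>1$ and define $\beta_j+1=y^j(\alpha_-+1)$.

For the lower bound, let $J=\lfloor\log\Gamma/\log y\rfloor$. Mix uniformly over the bands $(\beta_j,\beta_{j+1})$, $0\le j<J$, with $\tau=t/\sqrt{1-1/y}$. By Proposition 2.6, the limiting adaptive risk is at least

$$\mathbb E\min\Big\{1,\ \frac1J\sum_{j<J}\ell_\tau(X_j)\Big\}.$$

Put $t_0=\sqrt{2\log J}$ and keep only the terms with $X_j\le t_0$. The truncated average has mean $\Phi(t_0-\tau)$. Its variance is at most $\ell_\tau(t_0)/J=e^{-(t_0-\tau)^2/2}$. If $\tau=(1-\delta)t_0$ for a fixed $\delta\in(0,1)$, the risk bound therefore tends to one as $J\to\infty$. Letting $\delta\to0$ and $y\to\infty$ gives

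$$\liminf_{\Gamma\to\infty}\frac{t^*}{\sqrt{2\log\log\Gamma}}\ge1.$$

For the upper bound, let $J=\lceil\log\Gamma/\log y\rceil$ and again $t_0=\sqrt{2\log J}$. Run the tests of Theorem 2.1 for $\beta_0,\dots,\beta_{J-1}$ at threshold $t_0$, and reject if any of them rejects. The limiting level is at most $J\Phi(-t_0)$, which is below $\varepsilon/2$ for large $J$.

For $\alpha\in[\beta_j,\beta_{j+1}]$, all the classes $\mathcal F_\alpha$ lie in one class of order $\beta_j$ with larger derivative bounds. The test does not use those bounds. Moreover $\sigma_n(g,\alpha)\ge y^{-1/2}\sigma_n(g,\beta_j)$. Theorem 2.1(i) now gives

$$t^*\le\sqrt y\,\big(\sqrt{2\log J}+\Phi^{-1}(1-\varepsilon/2)\big).$$

Let $\Gamma\to\infty$, and then let $y$ decrease to one. This completes the proof of Theorem 3.1. ∎

### 3.4 Relation to adaptive testing

In white noise, Spokoiny [14] showed that unknown smoothness costs a power of $\log\log n$, which reflects a search over about $\log n$ resolutions. In our critical case the number of effectively independent trials is of order $\log\Gamma$ and does not grow with $n$. This explains why the loss is invisible in the rates of [1].

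Ji and Nussbaum [9] found an obstruction to sharp adaptation for Sobolev ellipsoids of unknown size. Theorem 3.1(a) is an obstruction of that kind. Here the size of the class does not affect the constant, and the smoothness exponent is the parameter that obstructs adaptation.
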